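# An exact convergence criterion for regular memoryless conjugate gradient methods and their hybrids on strongly convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study memoryless conjugate gradient rules, scaled so that $g_k^Td_k=-\|g_k\|^2$, and hybrids that switch arbitrarily among finitely many of them. The rules are assumed to be regular: they have polynomial growth and, near jamming, are semialgebraic, Lipschitz, and neither turn sharply nor fully reverse the old direction. The line search is exact, or strong Wolfe with $\sigma<1-2\delta$. We prove that one local inequality is necessary and sufficient for convergence on all strongly convex functions with Lipschitz gradient, from every initial point and initial descent direction. The inequality is decidable for rules with rational data. It implies a polynomial rate, and its failure yields a counterexample in at most three variables. Regular rules with an automatic restart have the complexity order of steepest descent. As applications, we obtain the exact convergence region of a classical two-parameter family, a sufficient descent method that jams, and two convergent formulas whose hybrid fails.

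**Mathematics Subject Classification.** 90C25, 90C53, 65K05.

**Keywords.** Unconstrained optimization, hybrid conjugate gradient method, jamming, automatic restart, line search, global convergence.

## 1. Introduction

Conjugate gradient (CG) methods are a standard tool for large instances of the problem
$$\min_{x\in\mathbb R^n}f(x).$$
Write $g_k=\nabla f(x_k)$, $f_k=f(x_k)$ and $y_k=g_{k+1}-g_k$. In two-term form, the iterations are
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k .\tag{1.1}$$
The step length $\alpha_k>0$ is commonly required to satisfy the strong Wolfe conditions
$$f_{k+1}\le f_k+\delta\alpha_kg_k^Td_k,\tag{1.2}$$
$$|g_{k+1}^Td_k|\le\sigma|g_k^Td_k|.\tag{1.3}$$
The best known parameters are those of Fletcher–Reeves (FR) and Polak–Ribière–Polyak (PRP),
$$\beta_k^{FR}=\frac{\|g_{k+1}\|^2}{\|g_k\|^2},\qquad \beta_k^{PRP}=\frac{g_{k+1}^Ty_k}{\|g_k\|^2}.$$
Many others are surveyed in [15].

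Powell [18] observed that a direction nearly orthogonal to the gradient produces a short step, after which the next direction may be equally poor. This behavior is called jamming. The PRP method escapes from it because $\beta_k^{PRP}$ is small after a short step, a feature known as automatic restart.

Much work has gone into combining this feature with guaranteed descent. Examples are the methods of Hager and Zhang [14] (HZ), Zhang, Zhou and Li [21] (ZZL), and Cheng [6]. Babaie-Kafaki and Ghanbari [3] proposed the hybrid HCPRP, which switches between ZZL and a PRP version of the self-adjusting formula of Dong *et al.* [12]. They argued that it avoids jamming. Their convergence theorem for Wolfe steps, however, assumes that the step lengths are bounded away from zero. This raises a general question: which formulas, and which hybrids of formulas, can actually stall?

The classical theory provides sufficient conditions and individual counterexamples. Al-Baali [1] proved convergence of FR, and Dai and Yuan [8] (DY) proved convergence of their method. Gilbert and Nocedal [13] treated parameters with $|\beta_k|\le\beta_k^{FR}$, as well as nonnegative parameters with a restart property. On the negative side, there are the nonconvex examples of Powell [19] and Diao [11], and the failure of the conjugate descent (CD) method found in [7]. Concerning rates, the analytic bound of Das Gupta *et al.* [10] for PRP with exact line search amounts to $O(\kappa^2\log(1/\varepsilon))$ iterations, where $\kappa$ is the condition number.

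Here, we answer the question on strongly convex functions, for arbitrary initial descent directions and for the regular rules defined in Assumption 2.1. Section 2 gives a necessary and sufficient condition for convergence. It also shows that an automatic restart yields an $O(\kappa\log(1/\varepsilon))$ bound under inexact searches and arbitrary switching. Section 3 applies the results to particular methods, and Section 4 contains the conclusions.

## 2. A convergence criterion

Throughout, either (1.2) and (1.3) hold with $0<\delta<\sigma<1-2\delta$, or the line search is exact. In the exact case we set $\sigma=0$, omit (1.2), and read $\delta=1$ in the estimates.

Let $\mathcal F$ be the class of functions, in any finite dimension, that are $\mu$-strongly convex with $L$-Lipschitz gradient for some $0<\mu\le L$. We write $\kappa=L/\mu$ and $E_k=f_k-\min f$. The letters $c$ and $C$ denote positive constants that may change from line to line.

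The line search conditions do not depend on the length of $d_k$, so we scale all directions to satisfy
$$g_k^Td_k=-\|g_k\|^2.\tag{2.1}$$
A triple $(g,d,g_+)$ of nonzero vectors is *admissible* if $g^Td=-\|g\|^2$ and $|g_+^Td|\le\sigma\|g\|^2$. A *rule* assigns to each admissible triple a vector
$$d_+=a_1g_++a_2d+a_3g\quad\text{with}\quad g_+^Td_+=-\|g_+\|^2,$$
where the $a_i$ depend only on the ratios of the inner products of the three vectors.

Let $\mathcal R$ be a finite family of rules. A *run* of $\mathcal R$ starts from any $x_0$ and any $d_0$ satisfying (2.1). At each iteration it takes any step allowed by the line search, and obtains $d_{k+1}$ by applying any member of $\mathcal R$ to $(g_k,d_k,g_{k+1})$. We consider only runs with $g_k\ne0$ for all $k$. The family is *convergent* if every run on every $f\in\mathcal F$ converges to the minimizer. A single method is a family with one member.

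For an admissible triple, put
$$w=\frac{\|g\|}{\|d\|},\qquad r=1+\rho=\frac{\|g_+\|}{\|g\|},\qquad \eta=\frac{g_+^Td}{\|g\|^2},\qquad Y=\frac{\|g_+-g\|}{\|g\|}.$$
Thus $w$ is the cosine of the angle between $d$ and $-g$. A rule divides this cosine by
$$\Gamma=\frac{w}{w_+}=\frac{\|d_+\|}{r\|d\|}.$$
Along a run these quantities carry the index $k$, and we set $\zeta_k=\log(1/w_k)\ge0$. Since $(g_+-g)^Td=(1+\eta)\|g\|^2$, we have
$$Y\ge(1-\sigma)w.\tag{2.2}$$

For $w<1$, define orthonormal vectors $e$ and $\nu$ by
$$e=d/\|d\|,\qquad g/\|g\|=-we+\sqrt{1-w^2}\,\nu .$$
If $g_+^T\nu>0$, as is the case when $w,Y\le1/4$, then
$$\frac{g_+}{\|g_+\|}=\frac{\eta w}{r}\,e+\sqrt{1-\frac{\eta^2w^2}{r^2}-\tau^2}\;\nu+\tau m,\tag{2.3}$$
where $\tau m$ is orthogonal to $e$ and $\nu$ and has length $\tau\ge0$. Such a triple is determined by $(w,\rho,\tau,\eta)$ up to isometry and scaling. Hence $\Gamma$ is a function of these four numbers. For $K\ge1$ and small $w$, let
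$$Z_K(w)=\{(\rho,\tau,\eta):\ |\rho|\le Kw,\ \ 0\le\tau\le Kw,\ \ |\eta|\le\sigma\}.$$
This set describes the short steps that follow a poor direction. On it, $Y=O(w)$.

**Assumption 2.1.** Every rule in $\mathcal R$ is *regular*, meaning that the following statements hold for some $M\ge4$.

1. There is a continuous function $b:[-\sigma,\sigma]\to(-1,\infty)$ such that
$$\|d_+-b(\eta)d\|\le M(\|g\|+Y\|d\|)\quad\text{whenever }Y\le1/M.$$
2. For all admissible triples, $\Gamma\le M(r+1/r)^M$.
3. The function $\Gamma(w,\rho,\tau,\eta)$ is semialgebraic for small $w,|\rho|,\tau$. For each $K$, it is Lipschitz continuous on $Z_K(w)$, uniformly for small $w$.

Formulas built from inner products, norms, arithmetic operations, maxima and minima are semialgebraic. Regularity is checked for specific methods in Section 3.

By part (1),
$$\Gamma=|b(\eta)|+O(w)\quad\text{on }Z_K(w).\tag{2.4}$$
We define the *jamming number* $J$ as the maximum of $|b(\eta)|$ over $|\eta|\le\sigma$ and all rules in $\mathcal R$. The usual automatic restart corresponds to $J=0$, and we use the term whenever $J<1$.

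**Condition 2.2.** For every $K\ge1$ there is a constant $C$ with the following property. For each sufficiently small $w>0$, there is $p\in\mathbb R$ such that all rules in $\mathcal R$ satisfy
$$\Gamma\le1+p\rho+Cw^2\quad\text{on }Z_K(w).$$

Our main result is as follows.

**Theorem 2.3.** *Under Assumption 2.1, $\mathcal R$ is convergent if and only if Condition 2.2 holds. More precisely:*

1. *If the condition holds, then every run on $f\in\mathcal F$ satisfies*
$$E_k\le E_0\left(\frac{C}{w_0^2k}\right)^{c},\qquad k\ge1,\tag{2.5}$$
*where $c,C>0$ depend only on $\mathcal R,\delta,\sigma,\kappa$.*
2. *If it fails, then some run on a function in $\mathcal F$ of at most three variables has $\inf_k\|g_k\|>0$.*

By (2.4), the condition holds when $J<1$ (take $p=0$) and fails when $J>1$ (take $\rho=0$). We treat these two cases first, with stronger conclusions. The main work concerns $J=1$, the case of the FR and DY methods, where both outcomes occur.

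**Lemma 2.4.** *If $f$ is convex with $L$-Lipschitz gradient, then every run satisfies*
$$f_k-f_{k+1}\ge\frac{\delta}{2L}\|y_k\|^2.\tag{2.6}$$
*If $f\in\mathcal F$, then also*
$$2\mu E_k\le\|g_k\|^2\le2LE_k,\qquad Y_k\le2\kappa w_k,\qquad E_k-E_{k+1}\ge\frac{\delta(1-\sigma)^2}{\kappa}w_k^2E_k.\tag{2.7}$$

*Proof.* Let $s_k=\alpha_kd_k$. Cocoercivity and (1.3) give $\|y_k\|^2\le Ly_k^Ts_k\le-2Lg_k^Ts_k$, so (2.6) follows from (1.2). For an exact step, use instead the standard inequality $f_k\ge f_{k+1}-g_{k+1}^Ts_k+\|y_k\|^2/(2L)$.

The first estimate in (2.7) is standard. The second follows from $\mu\|s_k\|^2\le y_k^Ts_k\le2w_k\|g_k\|\|s_k\|$ and $\|y_k\|\le L\|s_k\|$. The third follows from the first, (2.2) and (2.6). □

The next proof sums a logarithmic potential, in the spirit of the analysis of BFGS by Byrd and Nocedal [5].

**Theorem 2.5.** *Suppose that parts (1) and (2) of Assumption 2.1 hold and that $J<1$. There is a constant $C$, depending only on $\mathcal R,\delta,\sigma$, such that every run on $f\in\mathcal F$ satisfies*
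$$k\le C\left(\kappa\log\frac{E_0}{E_k}+\log\frac{\kappa}{w_0}\right).\tag{2.8}$$
*If $f$ is only convex with $L$-Lipschitz gradient, and $\{x:f(x)\le f_0\}$ has finite diameter $D$, then*
$$k\le C\left(\frac{LD^2}{E_k}+\log\frac1{w_0}\right).\tag{2.9}$$

*Proof.* For $Y\le1/M$, part (1) and (2.2) give
$$r^M\Gamma\le(1+Y)^{M-1}\left(J+\frac{2M}{1-\sigma}Y\right).$$
Hence there are $c,\bar Y>0$ such that $\log(r^M\Gamma)\le-c$ for $Y\le\bar Y$. For $Y>\bar Y$, part (2) gives $r^M\Gamma\le M(1+(1+Y)^2)^M$. Therefore $\log(r^M\Gamma)\le-c+CY^2$ for all admissible triples. Summing along the run and using $\zeta_k\ge0$, we obtain
$$ck\le\zeta_0+M\log\frac{\|g_0\|}{\|g_k\|}+C\sum_{j<k}Y_j^2.\tag{2.10}$$

For $f\in\mathcal F$, Lemma 2.4 gives
$$Y_j^2\le\frac\kappa\delta\log\frac{E_j}{E_{j+1}},\qquad \frac{\|g_0\|^2}{\|g_k\|^2}\le\kappa\frac{E_0}{E_k}.$$
Substitution in (2.10) proves (2.8).

In the convex case, $\|g_j\|\ge E_j/D$ and $\|g_0\|\le LD$. Together with (2.6), these give
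$$Y_j^2\le\frac{2LD^2}{\delta}\left(\frac1{E_{j+1}}-\frac1{E_j}\right),\qquad \log\frac{\|g_0\|}{\|g_k\|}\le\frac{LD^2}{E_k},$$
which proves (2.9). □

For the negative results, we construct the iterates first and interpolate afterwards, as in [17, 19]. Given data $(x_k,g_k,f_k)_{k\ge0}$, put
$$D_{jk}=f_j-f_k-g_k^T(x_j-x_k).$$
We use the following extension theorem [2] (see [20] for finite data). If $D_{jk}\ge\|g_j-g_k\|^2/(2L)$ for all $j,k$, then some convex function with $L$-Lipschitz gradient has value $f_k$ and gradient $g_k$ at every $x_k$.

**Lemma 2.6.** *If $D_{jk}\ge c(\|x_j-x_k\|^2+\|g_j-g_k\|^2)$ for some $c>0$ and all $j,k$, then the data are interpolated by a function in $\mathcal F$.*

*Proof.* Subtract the values and gradients of $\frac c2\|x\|^2$. For the new data, $D_{jk}$ is at least $\frac c2\|x_j-x_k\|^2+c\|g_j-g_k\|^2$. This dominates a fixed positive multiple of $\|g_j-g_k-c(x_j-x_k)\|^2$. Apply the extension theorem and add $\frac c2\|x\|^2$ back. □

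Call a rule *consistent* if it returns the linear CG direction $-g_++r^2d$ whenever $d=-g$ and $g_+^Tg=0$.

**Theorem 2.7.** *Suppose that part (1) of Assumption 2.1 holds and that $J>1$. Then some run on a function in $\mathcal F$ of two variables converges to a nonstationary point. If $\mathcal R$ contains a consistent rule, one can take $d_0=-g_0$.*

*Proof.* Choose a rule and $\eta$ with $b(\eta)=J$. Let $f(x)=\frac12\|x\|^2$, and number the iterates from $1$. Take orthonormal vectors $x_1,q$ and put $d_1=-x_1+zq$, with $z$ large.

The steps $\alpha_k=(1+\eta)w_k^2$ give $\eta_k=\eta$ and $Y_k\le2w_k$. Their decrease is $\frac{1-\eta}2\alpha_k\|g_k\|^2$, so they are allowed by the line search. While $w_k$ is small, part (1) gives
$$\Gamma_k\ge(1+J)/2,\qquad \|e_{k+1}-e_k\|=O(w_k).$$
Thus $w_k$ decreases geometrically and $\sum_kw_k=O(1/z)$. It follows that $x_k$ converges to a point within $O(1/z)$ of $x_1$, which is nonstationary. Moreover, $e_k=q+O(1/z)$ for all $k$, so $q^Tx_k\ge0$.

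For the last assertion, add the data
$$x_0=x_1-2zq,\qquad g_0=-q/z,\qquad f_0=3/2.$$
The step from $x_0$ to $x_1$ is an exact steepest descent step with decrease $-\frac12g_0^T(x_1-x_0)$. A consistent rule then returns $d_1$. For $j\ge1$,
$$D_{j0}=\tfrac12+f_j+q^Tx_j/z\ge\tfrac12,\qquad D_{0j}=1+\tfrac12\|x_j-x_1\|^2+2zq^Tx_j\ge1.$$
For $j,k\ge1$ we have $D_{jk}=\frac12\|x_j-x_k\|^2$ and $g_k=x_k$. Since the data are bounded, Lemma 2.6 applies. □

We now turn to $J=1$. For fixed $K\ge1$, define
$$\varphi_w(p)=\max_{\mathcal R}\ \max_{Z_K(w)}(\Gamma-1-p\rho),\qquad h(w)=\inf_p\varphi_w(p).$$
We use two facts from real algebraic geometry [4]. Sets defined from semialgebraic sets by first-order formulas are semialgebraic. Also, a semialgebraic function of one variable has a convergent Puiseux expansion to the right of $0$.

**Lemma 2.8.** *Suppose that Assumption 2.1 holds and that $J=1$.*

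1. *There is a bounded Lipschitz function $P:\mathbb R\to\mathbb R$ such that $p=P(\log(1/w))$ minimizes $\varphi_w$ for all small $w$.*
2. *For this $p$, the maximum is attained at a point with $\rho\ge0$ and at a point with $\rho\le0$.*
3. *Either $h(w)\le Cw^2$ for all small $w$, or there is $a\in(1,2)$ such that $w^a\le h(w)\le Cw$ for all small $w$.*

*Proof.* By (2.4), $\varphi_w(0)\le Cw$. Taking $b(\eta)=1$ and $\rho=\pm Kw$ shows that $\varphi_w(p)\ge Kw|p|-Cw$. Hence minimizers exist and are bounded uniformly in $w$.

The smallest minimizer $p(w)$ is semialgebraic. Its Puiseux expansion shows that $wp'(w)$ is bounded near $0$. Put $P(\zeta)=p(\exp(-\zeta))$ for large $\zeta$, and extend $P$ continuously by a constant. This proves (1).

If all maximizers had $\rho>0$, then by compactness a small increase of $p$ would lower $\varphi_w$. The case $\rho<0$ is symmetric, which proves (2).

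Finally, $h$ is semialgebraic and $h(w)\le Cw$. If $h(w)/w^2$ is not bounded above near $0$, then the leading term of $h$ has a positive coefficient and an exponent less than $2$. This proves (3). □

The term $p\rho$ can be removed by a change of variable. For a bounded Lipschitz function $P$, let $\Phi_t$ be the flow of $\dot\zeta=P(\zeta)$. Then
$$|\Phi_t(\zeta)-\zeta|\le C|t|,\qquad \Phi_{\log(1+\rho)}(\zeta)=\zeta+P(\zeta)\rho+O(\rho^2).\tag{2.11}$$
For bounded $t$, the maps $\Phi_t$ are increasing and uniformly bi-Lipschitz.

Given a reference value $G>0$, put $t_k=\log(\|g_k\|/G)$ and $V_k=\Phi_{-t_k}(\zeta_k)$. The group property of the flow gives
$$V_{k+1}-V_k=\Phi_{-t_{k+1}}\big(\zeta_k+\log\Gamma_k\big)-\Phi_{-t_{k+1}}\big(\Phi_{\log r_k}(\zeta_k)\big).\tag{2.12}$$

**Lemma 2.9.** *Assumption 2.1 and Condition 2.2 imply (2.5).*

*Proof.* Take $K=4\kappa$. When $w_k$ is small, (2.7) and the bounds $|\rho_k|\le Y_k$ and $\tau_k\le Y_k/(1-Y_k)$ show that the step lies in $Z_K(w_k)$. The condition forces $J\le1$. Take $P=0$ if $J<1$, and take $P$ from Lemma 2.8 if $J=1$. In both cases there is $\bar w>0$ such that
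$$\log\Gamma_k\le P(\zeta_k)\rho_k+Cw_k^2\quad\text{if }w_k\le\bar w.\tag{2.13}$$

Divide the run into consecutive phases. A phase that starts at $i$ consists of all $k\ge i$ with $E_k\ge E_i/2$. In this phase take $G=\|g_i\|$. By (2.7) and (2.11), both $t_k$ and $V_k-\zeta_k$ are uniformly bounded there.

Suppose that $k$ and $k+1$ belong to the phase. If $w_k\le\bar w$, then (2.11)–(2.13) give $V_{k+1}\le V_k+Cw_k^2$, and hence
$$\exp(2V_{k+1})\le\exp(2V_k)+C.$$
If $w_k>\bar w$, the same inequality holds because Assumption 2.1(2) bounds $\zeta_{k+1}$. Thus, throughout the phase,
$$w_k^{-2}\le C(w_i^{-2}+k-i).$$

By the last estimate in (2.7), the sum of $w_k^2$ over the phase is at most $C$. Comparison with the harmonic series shows that the phase has at most $Cw_i^{-2}$ elements. In particular, $w_k^{-1}\le Cw_i^{-1}$ within it.

Let the next phase start at $j$, so that $E_i/E_j>2$. Assumption 2.1(2) and (2.7) give
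$$w_j^{-1}\le C(E_i/E_j)^{M/2}w_i^{-1}\le(E_i/E_j)^Aw_i^{-1}$$
for a constant $A\ge1$. Hence the phase starting at $i$ has at most $Cw_0^{-2}(E_0/E_i)^{2A}$ elements.

These bounds grow at least geometrically. Summing them up to the phase that contains $k$ gives $k\le Cw_0^{-2}(E_0/E_k)^{2A}$, which is (2.5). □

For the converse, we construct a path that approaches a sphere from outside. Iterates that accumulate on a circle also occur in the recent counterexample for the DFP method [16]. Here the path must follow the worst steps of a rule that is not known explicitly. We achieve this by feedback on the gradient, and absorb the resulting errors with a large radial curvature.

**Lemma 2.10.** *Suppose that Assumption 2.1 holds, $J=1$, and Condition 2.2 fails. Then some run on a function in $\mathcal F$ of three variables has $\|g_k\|\ge1/4$ for all $k$.*

*Proof.* **Step 1: constants.** Choose $K$ for which the condition fails. Lemma 2.8 provides $P$ and $a\in(1,2)$ with $w^a\le h(w)\le Cw$. Fix $a'\in(a,2)$.

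A *control* at $w$ is a rule together with a point $(\bar\rho,\bar\tau,\eta)\in Z_K(w)$ that attains the maximum in Lemma 2.8(2). For a control, $\Gamma=1+O(w)$. By (2.4) and $\min b>-1$, it follows that $b(\eta)=1+O(w)$.

Assumption 2.1(1) therefore gives $B\ge1$, depending only on $\mathcal R,\sigma,K$, with the following property. For small $w$, applying the rule of a control to any point of $Z_{2K}(w)$ with the same $\eta$ yields
$$|w_+^{-1}-w^{-1}|\le B,\qquad\|e_+-e\|\le Bw.\tag{2.14}$$
Set
$$\theta=\frac1{4B},\qquad\theta'=\frac{(1-\sigma^2)\theta}{32},\qquad\Lambda=1+\frac{200K^2}{\theta'^2},\qquad F(x)=\frac{\|x\|^{\Lambda+1}}{\Lambda+1}.$$
The implied constants below may depend on these quantities, but not on $k$ or $w_0$. We take $\bar w$ so small that all the estimates hold for $w\le\bar w$, and then take $w_0$ much smaller.

**Step 2: the iterates.** Work in $\mathbb R^3$ with the frames $e_k$, $\nu_k$, $m_k=e_k\times\nu_k$. Define $R_k,\omega_k,o_k,\psi_k$ by
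$$R_k=\|x_k\|,\qquad\|g_k\|=R_k^\Lambda\exp(\omega_k),\qquad o_k=\frac{g_k}{\|g_k\|}-\frac{x_k}{R_k},\qquad\psi_k=o_k^Tm_k.$$
We maintain the following bounds by induction:
$$|\omega_k|\le2Kw_k,\qquad|\psi_k|\le2Kw_k,\qquad\|o_k-\psi_km_k\|\le w_k^{3/2},\tag{2.15}$$
$$\tfrac12\le R_k^\Lambda\le1,\qquad w_k\le\bar w.\tag{2.16}$$
Start with a unit vector $x_0=g_0$ and a direction $d_0$ with cosine $w_0$.

Suppose that the bounds hold up to index $k$, and write $w=w_k$. Use the convention $\operatorname{sgn}0=1$. By Lemma 2.8(2), there is a control at $w$ with $\bar\rho\operatorname{sgn}\omega_k\le0$. Put
$$x_{k+1}=x_k+\ell_ke_k,\qquad\ell_k=\eta wR_k-x_k^Te_k.$$
By (2.15), $x_k^Te_k=-wR_k+O(w^{3/2})$. Also $R_k^2-R_{k+1}^2=(x_k^Te_k)^2-(\eta wR_k)^2$. Hence
$$\ell_k=\big(1+\eta+O(\sqrt w)\big)wR_k,\qquad R_k-R_{k+1}=\tfrac12\big(1-\eta^2+O(\sqrt w)\big)w^2R_k.\tag{2.17}$$
In particular,
$$\ell_k\ge\tfrac12(1-\sigma)w,\qquad R_k-R_{k+1}\ge\tfrac14(1-\sigma^2)w^2.\tag{2.18}$$

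Next, set
$$\omega_{k+1}=\omega_k-(|\bar\rho|+w^{a'})\operatorname{sgn}\omega_k,\qquad\chi=-(\bar\tau+w^{a'})\operatorname{sgn}\psi_k.$$
The first formula fixes $\|g_{k+1}\|$, and hence $r_k$. Define the direction of $g_{k+1}$ by (2.3), with $\chi m_k$ in place of $\tau m$. The resulting triple is admissible, and
$$\eta_k=\eta,\qquad\rho_k=\bar\rho+O(w^{a'}),\qquad\tau_k=\bar\tau+w^{a'}.\tag{2.19}$$
It therefore lies in $Z_{2K}(w)$. Let $d_{k+1}$ be given by the rule of the control. By (2.14), $w_{k+1}=w+O(w^2)$, and the frame changes by $O(w)$.

In the frame $(e_k,\nu_k,m_k)$, up to errors $O(w^2)$, we have
$$x_{k+1}/R_{k+1}=(\eta w,\,1,\,-\psi_k),\qquad g_{k+1}/\|g_{k+1}\|=(\eta w,\,1,\,\chi).$$
Consequently, $o_{k+1}=(\psi_k+\chi)m_{k+1}+O(w^2)$. By the choice of signs, both $|\omega_{k+1}|$ and $|\psi_k+\chi|$ are at most
$$\max\{2Kw-w^{a'},\ Kw+w^{a'}\}=2Kw-w^{a'}.$$
Since $a'<2$, the margin $w^{a'}$ absorbs the $O(w^2)$ errors. Thus (2.15) holds at $k+1$.

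**Step 3: decay of the cosines.** By (2.19) and Assumption 2.1(3),
$$\Gamma_k=1+P(\zeta_k)\rho_k+h(w)+O(w^{a'}).$$
Together with (2.11), this gives
$$\zeta_k+\log\Gamma_k\ge\Phi_{\log r_k}(\zeta_k)+\tfrac12w^a.$$
Take $G=1$ in (2.12). All gradient norms up to index $k+1$ lie in $[1/4,2]$, so
$$V_{k+1}-V_k\ge cw_k^a\ge c'\exp(-aV_k).$$
Thus $\exp(aV_j)$ has increased by at least a fixed positive amount at each step. For $j\le k+1$ we obtain
$$w_j\le C(w_0^{-a}+j)^{-1/a},\qquad\sum_{i\le j}w_i^2\le Cw_0^{2-a}.$$
For small $w_0$, these bounds and (2.17) give (2.16) at $k+1$. The construction therefore continues indefinitely, with $\|g_k\|\ge1/4$.

**Step 4: the line search.** Put $f_k=F(x_k)$. Condition (1.3) holds because $|\eta_k|\le\sigma$. By (2.17),
$$\frac{f_k-f_{k+1}}{-g_k^T(x_{k+1}-x_k)}=\frac{1-\eta_k}2+O(\sqrt{w_k}).$$
In the Wolfe case this exceeds $\delta$, because $\sigma<1-2\delta$.

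**Step 5: interpolation.** Let $\epsilon_k=g_k-\nabla F(x_k)$. Then
$$\epsilon_k=R_k^\Lambda\left((\exp(\omega_k)-1)\frac{g_k}{\|g_k\|}+o_k\right),$$
and (2.15) gives
$$\|\epsilon_k\|\le5Kw_k,\qquad|\epsilon_k^Te_k|\le2w_k^{3/2}.\tag{2.20}$$

Fix $j\ne k$. Put $\Delta=x_j-x_k$ and $H(R)=R^{\Lambda+1}/(\Lambda+1)$. Direct calculation shows that
$$D_{jk}=H(R_j)-H(R_k)-H'(R_k)(R_j-R_k)+\frac{H'(R_k)}{2R_k}\big(\|\Delta\|^2-(R_j-R_k)^2\big)-\epsilon_k^T\Delta.$$
Using (2.16), we get
$$D_{jk}\ge\tfrac14\|\Delta\|^2+\tfrac14(\Lambda-1)(R_j-R_k)^2-\epsilon_k^T\Delta.\tag{2.21}$$
Also, for $|i-k|\le\theta/w_k$, (2.14) gives
$$w_k/2\le w_i\le2w_k,\qquad\|e_i-e_k\|\le2Bw_k|i-k|\le\tfrac12.\tag{2.22}$$

Suppose first that $|j-k|\le\theta/w_k$. Summing over the steps between $j$ and $k$, we obtain from (2.18) and (2.22) that
$$\|\Delta\|\ge|e_k^T\Delta|\ge\tfrac12\sum_i\ell_i\ge c|j-k|w_k.$$
Hence (2.20) yields
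$$|\epsilon_k^T\Delta|\le2\|\Delta\|\big(2w_k^{3/2}+10KBw_k^2|j-k|\big)\le C\sqrt{w_k}\,\|\Delta\|^2\le\tfrac18\|\Delta\|^2.$$

Suppose next that $|j-k|>\theta/w_k$. At least $\theta/(2w_k)$ steps between $j$ and $k$ satisfy (2.22). Since the radii decrease, (2.18) gives $|R_j-R_k|\ge\theta'w_k$. By the choice of $\Lambda$,
$$|\epsilon_k^T\Delta|\le\tfrac18\|\Delta\|^2+50K^2w_k^2\le\tfrac18\|\Delta\|^2+\tfrac14(\Lambda-1)(R_j-R_k)^2.$$

In both cases, (2.21) gives $D_{jk}\ge\|\Delta\|^2/8$. In both cases we also have $\|\Delta\|\ge cw_k$, and by symmetry $\|\Delta\|\ge cw_j$. Since $\nabla F$ is $\Lambda$-Lipschitz on the unit ball,
$$\|g_j-g_k\|\le\Lambda\|\Delta\|+5K(w_j+w_k)\le C\|\Delta\|.$$
Lemma 2.6 now provides $f\in\mathcal F$ on which the constructed sequence is a run. □

*Proof of Theorem 2.3.* Part (1) is Lemma 2.9. If Condition 2.2 fails, then $J\ge1$, and part (2) follows from Theorem 2.7 or Lemma 2.10. □

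Condition 2.2 is a first-order sentence about real numbers. Tarski's decision procedure [4] therefore gives the following result.

**Corollary 2.11.** *There is an algorithm that decides whether a family satisfying Assumption 2.1 is convergent, given a rational $\sigma$ and semialgebraic descriptions over $\mathbb Q$ of the functions $\Gamma$.*

**Remark 2.12.** The run in Lemma 2.10 does not start with steepest descent. If $\mathcal R$ contains a consistent rule, the standard start can be restored by giving up convexity near one point.

Number the run from $1$, and write $d_1=-g_1+z\|g_1\|q$, where $z>0$ and $q$ is a unit vector orthogonal to $g_1$. Put $x_0=x_1-\ell q$ with $\ell$ large. Modify $f$ smoothly in a small ball around $x_0$, keeping $f_0$ and making $g_0=-\|g_1\|q/z$. Since $f_0-f_1\ge\mu\ell^2/2$, the exact step to $x_1$ is allowed, and the consistent rule returns $d_1$.

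For such regular families, Condition 2.2 is thus also necessary for global convergence from $d_0=-g_0$ on functions with Lipschitz gradient and bounded level sets.

## 3. Applications

Every direction in the span of $g_+$ and $d$ that satisfies (2.1) has the projected form used in [6, 22]:
$$d_+=-g_++\beta\left(d-\frac{g_+^Td}{\|g_+\|^2}g_+\right).\tag{3.1}$$
In particular, rescaling a descent direction $-g_++\tilde\beta d$ gives (3.1) with
$$\beta=\tilde\beta/v,\qquad v=1-\tilde\beta\eta/r^2.\tag{3.2}$$
The rescaling does not change the method if the search is exact, or if $\tilde\beta d$ is independent of the length of $d$. For these rules the criterion can be read directly from $\beta$.

**Corollary 3.1.** *Let every rule in $\mathcal R$ have the form (3.1), with $|\beta|\le M(r+1/r)^M$. Suppose that, near $w=\rho=\tau=0$, each $\beta$ is a semialgebraic Lipschitz function of $(w,\rho,\tau,\eta)$, with $b(\eta)=\beta(0,0,0,\eta)>-1$. Then the rules are regular. The family is convergent if and only if Condition 2.2 holds with its inequality replaced by*
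$$|\beta|\le1+p\rho+Cw^2.\tag{3.3}$$

*Proof.* For small $Y$, the numbers $w,|\rho|,\tau$ are $O(Y)$, so $\beta=b(\eta)+O(Y)$. Moreover,
$$\Gamma^2=w^2+\frac{\beta^2}{r^2}\left(1-\frac{\eta^2w^2}{r^2}\right).$$
These facts give Assumption 2.1, with a larger $M$.

Both versions of the condition hold if $J<1$, and both fail if $J>1$. If $J=1$, either version forces $p$ to be bounded, as in Lemma 2.8. Since $\Gamma^2=\beta^2/r^2+O(w^2)$, they are then equivalent after shifting $p$ by one. □

Thus, near jamming, $|\beta_k|$ must be at most $(\|g_{k+1}\|/\|g_k\|)^p$, up to a factor $1+O(w_k^2)$. The exponent may depend on $K$ and $w_k$, but it must be common to all rules. Below, $\phi$ is the angle between $g$ and $g_+$. By (2.3), $\cos\phi=1+O(w^2)$ on $Z_K(w)$.

**The HCPRP, ZZL and HZ methods.** When $g_+^T(g_+-g)\ge0$, the method of [3] uses
$$\tilde\beta=\hat\beta\,(1-t\max\{\xi,0\}),\qquad\hat\beta=\max\{\beta^{PRP},0\},\qquad\xi=\hat\beta\eta/r^2,$$
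with $t>1/4$. Here $v=1-\xi+t\max\{\xi,0\}^2$, so $|\beta|\le C\hat\beta\le CrY$. This rule is regular with $b=0$, by Corollary 3.1.

Otherwise the method uses the ZZL direction
$$d_+=-g_++\beta^{PRP}d-\eta(g_+-g).$$
This direction satisfies (2.1) and $\|d_++g_+\|\le2rY\|d\|$. The coordinates of $d_+/\|d\|$ are smooth semialgebraic functions near jamming, so this rule is also regular with $b=0$.

The untruncated HZ formula is
$$\tilde\beta=\frac{r^2-r\cos\phi}{1+\eta}-\frac{2Y^2\eta}{(1+\eta)^2},$$
and it has $v\ge7/8$ [14]. It too is regular with $b=0$.

Hence (2.8) and (2.9) hold for ZZL, for untruncated HZ, for HCPRP with its directions rescaled by (2.1), and for any switching among them. No lower bound on $\alpha_k$ is assumed. With exact line search, the bounds also hold for the original PRP and HCPRP methods.

**One-sided and two-sided damping.** The DY parameter is $\tilde\beta=r^2/(1+\eta)$, for which (3.2) gives $\beta=r^2$. A damping term of HZ type makes it a sufficient descent method:
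$$\tilde\beta_k=\frac{\|g_{k+1}\|^2}{d_k^Ty_k}-t\,\frac{\|g_{k+1}\|^2\,g_{k+1}^Td_k}{(d_k^Ty_k)^2},\qquad\tfrac14<t\le2.$$
With $\xi=\eta/(1+\eta)<1/2$, we find
$$\beta=r^2\left(1-\frac{t\xi}{1-\xi+t\xi^2}\right)>0.$$
Thus $b(\eta)>1$ for $\eta<0$. By Theorem 2.7, for every $\sigma>0$ in our range, this method can converge from $d_0=-g_0$ to a nonstationary point of a strongly convex function.

Now replace $g_{k+1}^Td_k$ in the numerator of the damping term by $\max\{g_{k+1}^Td_k,0\}$, as in [3, 12]. Then $0<\beta\le r^2$, and the method is convergent by (3.3) with $p=2$.

**A two-parameter family.** For $\lambda,\gamma\in[0,1]$, consider the following part of the family in [9]:
$$\tilde\beta_k=\frac{\|g_{k+1}\|^2-\lambda g_{k+1}^Tg_k}{(1-\gamma)d_k^Ty_k-\gamma g_k^Td_k}.$$
Its corners are the DY, CD, Hestenes–Stiefel and Liu–Storey formulas. To guarantee descent, restart with $-g_{k+1}$ whenever $v<(1-\sigma)/4$.

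**Corollary 3.2.** *This safeguarded method is convergent if and only if $\sigma(\gamma-\lambda)\le\lambda$. If the inequality is strict, then (2.8) and (2.9) hold. If it fails, some run with $d_0=-g_0$ on a function in $\mathcal F$ converges to a nonstationary point.*

*Proof.* At $w=\rho=\tau=0$ we have
$$v=\frac{1+(\lambda-\gamma)\eta}{1+(1-\gamma)\eta}\ge\frac{1-\sigma}{2},$$
so the safeguard is inactive nearby. Corollary 3.1 applies, with
$$b(\eta)=\frac{1-\lambda}{1+(\lambda-\gamma)\eta},\qquad J=\frac{1-\lambda}{1-\sigma|\lambda-\gamma|}.$$
The numbers $J-1$ and $\sigma(\gamma-\lambda)-\lambda$ have the same sign, and the rule is consistent. Theorems 2.5 and 2.7 therefore leave only the case of equality.

In that case, if $\lambda=0$, then $\sigma\gamma=0$ and $\beta=r^2$, so (3.3) holds. If $\lambda>0$, then $\lambda<\gamma$ and $0<b(\eta)\le1-c(\sigma-\eta)$. On $Z_K(w)$ we have $\beta=b(\eta)+b_1(\eta)\rho+O(w^2)$ with $b_1$ smooth. For small $w$, the term $-c(\sigma-\eta)$ absorbs $(b_1(\eta)-b_1(\sigma))\rho$. Hence (3.3) holds with $p=b_1(\sigma)$. □

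**Safe and unsafe hybrids.** Adding a regular rule with $\max|b|<1$ to a convergent regular family preserves convergence. This follows from (2.4), because $p$ can be taken bounded.

In general, however, convergence is not preserved by hybridization. With exact line search, consider
$$\beta^{FR}=r^2,\qquad\beta'=\beta^{FR}-\beta^{PRP}\cos\phi.$$
Both formulas reduce to the linear CG parameter when successive gradients are orthogonal. On $Z_K(w)$,
$$\beta^{FR}=1+2\rho+O(w^2),\qquad\beta'=1+\rho+O(w^2),$$
so each is convergent. For the hybrid $\max\{\beta^{FR},\beta'\}$, adding (3.3) at $\rho=w$ and $\rho=-w$ would give $w\le Cw^2$, which is false for small $w$. Hence, from a suitable initial descent direction, this hybrid fails on a strongly convex function of three variables.

## 4. Conclusions

For finite families of regular memoryless rules, under exact searches or strong Wolfe searches with $\sigma<1-2\delta$, convergence on strongly convex functions with Lipschitz gradient is equivalent to a local inequality. Here convergence is required from every initial descent direction. A jamming number below one gives the complexity order of steepest descent, and a jamming number above one allows convergence to a nonstationary point. At the value one, the method either converges at least at a polynomial rate or fails on an example in three variables.

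The criterion does not cover formulas that use the step length or an unnormalized direction. In particular, under inexact searches it applies to HCPRP only after rescaling. When $J=1$, we have not determined which convergent rules converge linearly, or whether a strongly convex counterexample can always be started with steepest descent.
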